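# Tight Lower Bounds for Linear Relaxations of Requirement Cut

Claude

*Autonomous unpublished manuscript*

#### Abstract

Gupta, Nagarajan and Ravi round a linear program for requirement cut within a factor $O(\log k\cdot\log g)$, where $g$ is the number of groups and $k$ is the number of terminals. We show that no polynomial-size linear relaxation whose constraints are independent of the edge costs does better in the worst case. On an infinite family of $n$-vertex instances with $k,g=n^{\Theta(1)}$ and all requirements two, every such relaxation has integrality gap $\Omega(\log k\cdot\log g)$. No complexity assumption is needed. We also show that their particular program has gap $\Omega(\log k\cdot\log g)$ on a family of series-parallel graphs, even if its metric must be a convex combination of partitions.

Keywords: Requirement Cut, Integrality Gaps, Extended Formulations.

## 1 Introduction

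An instance of requirement cut [18] consists of an undirected graph $G=(V,E)$ on $n$ vertices, costs $c\in\mathbb R_+^E$, and groups $X_1,\dots,X_g\subseteq V$ with requirements $r_1,\dots,r_g$. An edge set $F$ is feasible if each $X_i$ meets at least $r_i$ components of $G\setminus F$. We seek a cheapest feasible set. Write $k=|\bigcup_iX_i|$ for the number of terminals. The case where all requirements are two is Steiner multicut.

Gupta, Nagarajan and Ravi [10] gave an $O(\log k\cdot\log g)$ LP rounding algorithm. It loses $\log k$ in a tree embedding and $\log g$ on the tree. Each loss is necessary on its own: the first for multicut on expanders [6], and the second for set cover on stars [18]. To our knowledge, no published lower bound multiplies the two, even for this one LP. Mallek and Simonov [16] describe a single-logarithmic ratio as a standing goal, and attain it on restricted classes.

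We prove that the product cannot be avoided by changing the LP. There are Steiner multicut instances with $k,g=n^{\Theta(1)}$ on which, for $1\le p\le\log n$, every cost-independent linear relaxation with at most $n^p$ inequalities has gap
$$\Omega\left(\frac{\log k\cdot\log g}{p}\right)$$
(Section 3). So on these instances the guarantee of [10] is optimal, up to a constant, among all such relaxations of polynomial size.

We also show that it does not help to strengthen the metric constraints of their LP, at any size. The gap remains $\Omega(\log k\cdot\log g)$ on series-parallel graphs when the metric must be an average of partitions (Section 2). In contrast, the multicut LP has constant gap on all planar graphs [22]. With larger requirements and $k\le4^g$, diamond graphs give gap $g/8$. Hence no rounding of this LP can replace $\log k$ by a polylogarithm of $g$.

Our main instance is a product of a cut gadget and a set system. Each comes from a system of linear equations, and each hides a logarithmic factor from the Sherali–Adams hierarchy. We pass to arbitrary LPs by the lifting method of Chan et al. [3] and Kothari et al. [13]. To keep both logarithms intact, the lifted instance must have polynomial size. We therefore work over a large alphabet, and let each group depend on only four variables.

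Earlier lower bounds for strong relaxations of undirected cut problems include the Sherali–Adams gaps of [4] and the LP-size bounds of [2]. These do not exceed a single logarithm. Schwartz and Sharoni [21] improve on [10] for small groups, using a configuration LP of exponential size. Our results concern the relaxations defined next, and do not assert computational hardness. Logarithms are to base two.

### 1.1 Linear programming relaxations

The program $\mathcal{LP}$ of [10, 18] minimizes $\sum_{e\in E}c_ez_e$ over metrics $z:\binom V2\to[0,1]$ such that every spanning tree of the complete graph on $X_i$ has length at least $r_i-1$. A *partition metric* is 0 within the parts of some partition of $V$ and 1 across them. Let $\mathcal{LP}^+$ be $\mathcal{LP}$ with the added condition that $z$ is a convex combination of partition metrics. This condition implies every linear or semidefinite constraint on $z$ that holds for all partitions.

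More generally, fix the graph, groups and requirements. A *linear relaxation of size $R$* is a polyhedron $Q$ in variables $z\in\mathbb R^E$ and any auxiliary variables, given by $R$ inequalities and any number of equations. For each feasible $F$, it must contain a point with $z\le\mathbf 1_F$. Put $Q(c)=\inf_Qc\cdot z$. The *gap* of $Q$ is the least $\alpha$ such that $\mathrm{OPT}(c)\le\alpha\,Q(c)$ for all $c\ge0$.

Thus $Q$ may depend arbitrarily on everything except the costs. The spanning tree constraints have a compact description, by [17] and duality, so $\mathcal{LP}$ is equivalent to a linear relaxation of polynomial size.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following standard fact.

**Claim 1 ([1, 24])** *Let $Q$ have size $R$. Consider the matrix with entries $c(F)-\theta$, indexed by cost vectors $c\ge0$ with $Q(c)\ge\theta$ and by feasible sets $F$. It has nonnegative rank at most $R+|E|+1$.*

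**Proof:** By Farkas' lemma, $c\cdot z-\theta=\lambda_0(c)+\sum_{i=1}^R\lambda_i(c)\,\mathrm{slack}_i$ on $Q$, with all $\lambda_i(c)\ge0$. Evaluate this at the point of $Q$ associated with $F$, and add $\sum_ec_e(\mathbf 1_F-z)_e$. ∎

## 2 Requirement Cut on series-parallel graphs

We use the diamond graphs, familiar from lower bounds for tree embeddings [11]. The graph $D_0$ is one edge, whose ends $o,o'$ are the *poles* and have level 0. To form $D_j$, replace every edge of $D_{j-1}$ by two parallel paths of length two. The $2\cdot4^{j-1}$ new vertices have *level* $j$.

The part of $D_L$ that replaces an edge of $D_i$ is an *$i$-block*. There are $4^i$ of these, and each contains $2^{L-i}$ edge-disjoint paths between its ends. All edges in this section have unit cost, and $\delta(S)$ denotes the set of edges leaving $S$.

**Claim 2** *Let $G$ consist of copies of $D_L$ sharing their poles. There is a convex combination $d$ of partition metrics such that $d_e=2^{-L}$ on every edge, and $d_{\{v,w\}}\ge2^{-j}$ whenever $v$ has level $j\ge1$ and $w\neq v$ has level at most $j$ or lies in another copy.*

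**Proof:** Give the poles different colors. Level by level, let each new vertex take the color of a random end of the edge it replaces. Let $d$ be the probability that two vertices get different colors. By induction, an edge of $D_j$ is bichromatic with probability $2^{-j}$. The edge replaced by $v$ is therefore bichromatic with probability $2^{1-j}$. In that event the color of $v$ is a fair coin, independent of the color of $w$. ∎

**Claim 3** *Let $S$ be a component of $D_L\setminus F$ that avoids $o$, and let $j$ be the least level in $S$. Then $|\delta(S)|\ge2^{L-j}$. If $j\ge1$, then $S$ lies in the interior of one $(j-1)$-block.*

**Proof:** A level-$j$ vertex of $S$ is an end of a $j$-block whose other end is outside $S$. That other end is $o$ if $j=0$, and has lower level otherwise. This gives the bound. The second assertion holds because $S$ is connected and has no vertex of level below $j$. ∎

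**Patches.** Let $L=3h$. For $1\le i\le h$, a *patch of type $i$* is the set of vertices of level $2i+h$ in one $i$-block. It has $4^{i+h}/2$ vertices. A *random patch* has a uniformly random type and a uniformly random block. The next lemma rests on the fact that a component is cost-effective against only a few of the $h$ types.

**Lemma 4** *For any $F\subseteq E(D_L)$, a random patch contains a vertex disconnected from $o$ with probability at most $8|F|/(h4^h)$.*

**Proof:** Take $S$ and $j$ as in Claim 3. The component $S$ meets patches of type $i$ only if $i\ge(j-h)/2$. The fraction of them that it meets is at most $4^{-i}$ when $i<j$, and at most $4^{1-j}$ when $i\ge j$. These fractions sum to at most
$$\tfrac43\,2^{h-j}+h\,4^{1-j}\le4\cdot2^{h-j}\le4|\delta(S)|/4^h .$$
Now divide by $h$ and use $\sum_S|\delta(S)|\le2|F|$. ∎

**The instance.** Let $G$ consist of $4t$ copies of $D_L$ sharing their poles. To form a random group, choose $t$ distinct copies uniformly, take an independent random patch in each, and add $o$. Draw $g=4^t|E|$ groups independently, each with requirement two.

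Let $\eta=2/(t2^h)\le1$. The metric $z=\eta d$ is a mixture of $d$ and the one-part partition. Root any spanning tree of a group at $o$. By Claim 2, a vertex in a patch of type $i$ is at distance at least $\eta2^{-2i-h}$ from its parent. Each patch thus contributes at least $\eta2^h/2=1/t$. So $z$ is feasible for $\mathcal{LP}^+$, and its cost is $\eta\cdot4t\cdot2^L=8\cdot4^h$.

Now fix $F$ with $|F|\le th4^h/16$. Call a copy *light* if it contains at most $h4^h/16$ edges of $F$. At least $3t$ copies are light. When the copies of a group are chosen one at a time, each is light with conditional probability at least $1/2$. By Lemma 4, the patch in a light copy stays entirely connected to $o$ with probability at least $1/2$.

So $F$ fails to split a random group with probability at least $4^{-t}$, and is feasible with probability at most $e^{-|E|}$. A union bound over the $2^{|E|}$ edge sets gives a choice of groups for which no such $F$ is feasible. Since $k\le|E|=4t\cdot64^h$, we have shown the following.

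**Theorem 5** *For all integers $1\le h\le t\le2^h$, there is a Steiner multicut instance on a unit-cost series-parallel graph, with $\log k=O(h)$ and $\log g=O(t)$, on which $\mathcal{LP}^+$ has gap at least $ht/128=\Omega(\log k\cdot\log g)$.*

These graphs have series-parallel depth $O(h)$, so the gap also matches the $O(\mathrm{depth}\cdot\log g)$ ratio of [16].

**Few groups.** Take $G=D_L$. For $1\le j\le L$, let $X_j$ consist of $o$ and all level-$j$ vertices, and set $r_j=2^{j-1}+1$. By Claim 2, each spanning tree on $X_j$ has $d$-length at least $2\cdot4^{j-1}2^{-j}=r_j-1$. So $\mathcal{LP}^+$ has value at most $2^L$.

Given a feasible $F$, let $n_j\ge2^{j-1}$ count the components that avoid $o$ and contain a vertex of level at most $j$. Claim 3 gives
$$2|F|\ge\frac12\sum_{j=1}^Ln_j2^{L-j}\ge\frac{L\,2^L}4 .$$

**Theorem 6** *For every $g$, there is a requirement cut instance on a series-parallel graph, with $g$ groups and $k\le4^g$, on which $\mathcal{LP}^+$ has gap at least $g/8$.*

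## 3 General graphs

We now turn to arbitrary linear relaxations. Throughout, $m$ is sufficiently large, $\ell=\lfloor\log m\rfloor$, $\Sigma=\mathbb F_2^\ell$ and $q=2^\ell$.

A *$t$-local distribution* on $\Sigma^W$ is a family of distributions $\mu_T$ on $\Sigma^T$, for $T\subseteq W$ with $|T|\le t$, that is consistent under marginals. A *$t$-junta* is a function of at most $t$ coordinates. For a junta $f$ on $T$, put $\tilde{\mathbb E}f=\mathbb E_{\mu_T}f$.

Let $D=\sum_\chi(\tilde{\mathbb E}\chi)\chi$, summed over the characters of $\Sigma^W$ that depend on at most $t$ coordinates. Writing $\mathbb E$ for the uniform average, Fourier expansion gives
$$\tilde{\mathbb E}f=\mathbb E[Df]\ \text{ for every $t$-junta } f,\qquad\|D\|_\infty\le(|W|q)^t.\tag{1}$$
In particular, $\tilde{\mathbb E}$ extends linearly to sums of $t$-juntas.

**Equations for the cut gadget.** The first logarithm comes from two-variable equations on a graph of large girth. Local solutions on such graphs go back to [4, 5]. We need a version whose error does not depend on the alphabet.

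**Lemma 7** *For infinitely many $m$, there is a 30-regular graph $H$ on an $m$-set $U$, with shifts $s_{uv}\in\Sigma$ on its edges, such that:*

*(a) For all sets $S_u\subseteq\Sigma$ $(u\in U)$,*
$$\frac1q\sum_u|S_u|+\#\{uv\in E(H):S_u+s_{uv}\ne S_v\}\ge\frac12\#\{u:S_u\neq\emptyset\}.$$

*(b) For each $t\ge2$, some $t$-local distribution on $\Sigma^U$ violates each equation $\sigma_u+\sigma_v=s_{uv}$ with probability $O(t/\log m)$.*

**Proof:** By [14], there are infinitely many 30-regular graphs with girth $\Omega(\log m)$ and second eigenvalue at most $2\sqrt{29}<11$. In such a graph, $|\delta(C)|\ge9\min(|C|,m-|C|)$ for all $C\subseteq U$.

Choose the $15m$ shifts independently and uniformly. Fix a nonzero $\beta\in\Sigma$ and a vector $b\in\mathbb F_2^U$. By Hoeffding's inequality,
$$\#\{uv\in E(H):b_u+b_v\ne\langle\beta,s_{uv}\rangle\}\ge3m\tag{2}$$
fails with probability at most $e^{-2.7m}$. There are at most $m2^m$ pairs $(\beta,b)$, so we can fix shifts for which (2) always holds.

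For (a), let $Z$ be the set of edges counted on the left. Within a component of $H\setminus Z$, the sets $S_u$ are translates of each other. So $U_0=\{u:S_u\ne\emptyset\}$ is a union of components. If each of them has at most $m/2$ vertices, then $2|Z|\ge9|U_0|$ and we are done.

Otherwise some component $C\subseteq U_0$ has $|C|>m/2$. Write $S_u=S+\tau_u$ for $u\in C$. If $S=\Sigma$, the first term in (a) exceeds $m/2$. If not, the stabilizer $\{a:S+a=S\}$ is a proper subspace, and so is orthogonal to some $\beta\ne0$. Put $b_u=\langle\beta,\tau_u\rangle$ on $C$ and $b_u=0$ elsewhere. Every edge counted in (2) lies in $Z$ or has an end outside $C$. As $m-|C|\le|Z|/9$, we get $3m\le(1+30/9)|Z|$. Hence $|Z|>m/2$, proving (a).

For (b), let $\Delta=\lfloor\mathrm{girth}(H)/2\rfloor$, so that paths of length less than $\Delta$ are determined by their ends. For nonempty $A\subseteq U$, let $\mathrm{st}(A)$ be the least number of edges in a subtree containing $A$. Define
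$$\psi(x)=\max(0,1-x/\Delta)^t,\qquad\varphi(A)=\psi(\mathrm{st}(A)).$$
For $|T|\le t$ and nonempty $A\subseteq T$, put $\nu_T(A)=\sum_{A\subseteq A'\subseteq T}(-1)^{|A'\setminus A|}\varphi(A')$. By Möbius inversion, $\nu_T$ is the unique solution of
$$\sum_{A\subseteq A'\subseteq T}\nu_T(A')=\varphi(A)\qquad(\emptyset\ne A\subseteq T).\tag{3}$$

**Claim 8** *$\nu_T(A)\ge0$.*

**Proof:** Fix $w\in A$. Call $v$ *near* if it is joined to $w$ by a path $\pi_v$ with fewer than $\Delta$ edges. Let $A'\ni w$. If $A'$ has a vertex that is not near, then $\varphi(A')=0$. Otherwise $\varphi(A')=\psi(|\bigcup_{v\in A'}\pi_v|)$, because any tree with fewer than $\Delta$ edges that contains $A'$ contains all these paths. So we may assume that all of $A$ is near. Let $J$ be the set of near vertices in $T\setminus A$.

For $\xi\in\{0,1\}^{E(H)}$ and an edge set $Y$, write $\xi^Y=\prod_{e\in Y}\xi_e$. These monomials are a basis for the functions of $\xi$, so $\Lambda(\xi^Y)=\psi(|Y|)$ defines a linear functional. Then
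$$\nu_T(A)=\Lambda\Big(\prod_{v\in A}\xi^{\pi_v}\prod_{v\in J}(1-\xi^{\pi_v})\Big).$$
Expand each $1-\xi^{\pi_v}$ according to the first edge of $\pi_v$ with $\xi_e=0$. The argument of $\Lambda$ becomes a sum of terms $\xi^Y\prod_{e\in Y'}(1-\xi_e)$ with $j=|Y'|\le t-1$. Such a term vanishes if $Y$ meets $Y'$. Otherwise $\Lambda$ maps it to
$$\sum_{i=0}^j(-1)^i\binom ji\psi(|Y|+i)=\int_{[0,1]^j}(-1)^j\psi^{(j)}(|Y|+u_1+\dots+u_j)\,du .$$
This is nonnegative, since $\psi$ has $t-1$ continuous derivatives and they alternate in sign. ∎

If $\nu_T(A)>0$, then $\varphi(A)>0$ by (3), so $A$ lies in a tree with fewer than $\Delta$ edges. Call a labeling of $A$ *coherent* if, for all $u,v\in A$, the value $\sigma_u+\sigma_v$ is the sum of the shifts on the shortest $u$–$v$ path. Propagation along the tree shows that there are exactly $q$ coherent labelings, differing by constants.

We define $\mu_T$ in the manner of [12]. Draw sets $A_1,A_2,\dots$ independently with probability proportional to $\nu_T$, and give each an independent uniform coherent labeling. Each vertex takes its label from the first set containing it. Such a set exists almost surely, since $\varphi(\{v\})=1$.

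Let $T'\subseteq T$. The image of $\nu_T$ under $A\mapsto A\cap T'$, with the empty set discarded, satisfies (3) for $T'$. It therefore equals $\nu_{T'}$. Also, a uniform coherent labeling restricts to a uniform coherent labeling. Hence $\mu_T$ has marginal $\mu_{T'}$.

Finally, if $T=\{u,v\}$ is an edge, its equation can fail only when $A_1$ is a singleton. This has probability at most $2(1-\psi(1))\le2t/\Delta$. ∎

**Equations for the set system.** The second logarithm needs equations that are locally satisfied with certainty, since every element must be covered. Part (b) below is the argument of [9, 20].

**Lemma 9** *There is a list $\mathcal E$ of $10m\ell^2$ equations $\sum_{v\in e}\sigma_v=s_e$, each on three variables from an $m$-set $U'$, such that:*

*(a) If sets $L_v\subseteq\Sigma$ satisfy $s_e\in\mathrm{span}(\bigcup_{v\in e}L_v)$ for all $e\in\mathcal E$, then $\sum_v|L_v|>m\ell/12$.*

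*(b) For $3\le t\le m^{1/20}/4$, some $t$-local distribution on $\Sigma^{U'}$ satisfies each equation with probability one.*

**Proof:** Choose the triples and right-hand sides independently and uniformly. Fix sets $L_v$ of total size at most $m\ell/12$. At least half of them have size at most $\ell/6$. A random equation therefore violates the span condition with probability at least $(1/8-o(1))(1-2^{-\ell/2})\ge1/10$. All equations pass with probability at most $e^{-m\ell^2}$. There are at most $(mq+1)^{m\ell/12}\le2^{m\ell^2/4}$ choices of sets, so (a) holds with probability $1-o(1)$.

For $j\le m^{1/20}$, the probability that some $j$ equations involve at most $7j/4$ variables is at most
$$(10m\ell^2)^j\,m^{7j/4}(2j/m)^{3j}\le(80\ell^2m^{-1/10})^j .$$
These bounds sum to $o(1)$. Fix a list satisfying (a) for which none of these events occurs.

For $J\subseteq\mathcal E$, let $\partial J$ be the set of variables occurring an odd number of times in $J$. If $|J|\le4t$, then at least $2\cdot\frac74|J|-3|J|$ variables occur exactly once, so $|\partial J|\ge|J|/2$.

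For $|T|\le t$, let $\mathcal J_T=\{J:|J|\le2t,\ \partial J\subseteq T\}$. By the last inequality, $\mathcal J_T$ is closed under symmetric difference and the linear map $\partial$ is injective on it. Hence the system
$$\sum_{v\in\partial J}\sigma_v=\sum_{e\in J}s_e\qquad(J\in\mathcal J_T)$$
is solvable. Let $\mu_T$ be uniform on its solutions in $\Sigma^T$.

The system is closed under addition, so its projection to $T'\subseteq T$ is defined by those of its equations supported in $T'$. These are the equations indexed by $\mathcal J_{T'}$, which gives consistency. Every equation of $\mathcal E$ with variables in $T$ belongs to the system. ∎

**From local distributions to nonnegative rank.** For $x\in[B]^W$ and $y\in\Sigma^{W\times[B]}$, write $y[x]=(y_{w,x_w})_{w\in W}$. The next lemma is a large-alphabet form of the lifting theorem of [13]. Applying that theorem to each bit of a symbol would make our graph superpolynomially large, so we give a proof. It combines the decomposition into dense sets from [7, 8] with the treatment of small Fourier coefficients in [13].

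**Lemma 10** *Let $K$ be a sufficiently large integer with $|W|q\le K$, let $B=K^{24}$, and let $1\le\rho\le K$ be an integer. Suppose $f:\Sigma^W\to[0,K]$ is a sum of $2\rho$-juntas, and $\tilde{\mathbb E}f\le-1$ for some $2\rho$-local distribution. Then the matrix $(f(y[x]))_{x,y}$ has nonnegative rank at least $K^\rho$.*

**Proof:** Take $D$ from (1), so that $\|D\|_\infty\le K^{2\rho}$. Measures of sets below are uniform probabilities.

**Claim 11** *For all sets $\mathcal X,\mathcal Y$, we have $\mathbb E_{x,y}[\mathbf 1_{\mathcal X}(x)\mathbf 1_{\mathcal Y}(y)D(y[x])]\ge-K^{-2\rho}$.*

**Proof:** We remove pieces from $\mathcal X$ as long as the remainder has measure above $B^{-\rho/2}$. Choose a maximal $I\subseteq W$, possibly empty, such that some value of $x_I$ occurs in at least a $B^{-|I|/2}$ fraction of the remainder. Remove the piece $\mathcal X'$ on which $x_I$ takes this value.

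The measure of $\mathcal X'$ exceeds $B^{-(\rho+|I|)/2}$ and is at most $B^{-|I|}$, so $|I|<\rho$. By maximality,
$$\Pr_{x\in\mathcal X'}[x_J=\zeta]\le B^{-|J|/2}\qquad\text{for all }J\subseteq W\setminus I,\ \zeta\in[B]^J.\tag{4}$$

For each piece $\mathcal X'$, partition $\mathcal Y$ by the value $\alpha\in\Sigma^I$ of $y[x]_I$, which is the same for all $x\in\mathcal X'$. Discard the parts of measure below $B^{-\rho}$. Together with the final remainder of $\mathcal X$, this discards pairs $(x,y)$ of total measure at most $B^{-\rho/2}+q^\rho B^{-\rho}\le2K^{-12\rho}$. They contribute at least $-2K^{-10\rho}$.

Let $(x,y)$ be uniform in a retained rectangle $\mathcal X'\times\mathcal Y'$. Then $y[x]$ has density $\gamma h$ with respect to the uniform measure. Here $\gamma=q^{|I|}\mathbf 1[\sigma_I=\alpha]$, and $h$ is the density of the coordinates outside $I$.

Consider a character $\chi=\prod_{w\in J}\chi_w$ with support $J\subseteq W\setminus I$ of size $j\ge1$. Its coefficient is $\hat h(\chi)=\mathbb E_{y\in\mathcal Y'}\Phi(y)$, where
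$$\Phi(y)=\sum_{\zeta\in[B]^J}\Pr_{x\in\mathcal X'}[x_J=\zeta]\prod_{w\in J}\chi_w(y_{w,\zeta_w}).$$
For unrestricted uniform $y$, this is a multilinear polynomial of degree $j$ in independent uniform signs. By (4), $\|\Phi\|_2\le B^{-j/4}$. Bonami's inequality [19, Theorem 9.21] states that $\|\Phi\|_b\le(b-1)^{j/2}\|\Phi\|_2$ for $b\ge2$. Take $b=\rho\log B$, and note that $2\sqrt b\le K$. Since $\mathcal Y'$ has measure at least $B^{-\rho}$,
$$|\hat h(\chi)|\le B^{\rho/b}\|\Phi\|_b\le2b^{j/2}K^{-6j}\le K^{-5j}.$$
At most $K^j$ characters have support size $j$, so their coefficients have absolute sum at most $K^{-4j}$.

Write $h=h_0+h_1$, where $h_1$ collects the characters of support size above $\rho$. Then $\|h_1\|_\infty\le2K^{-4\rho-4}$. Summing over support sizes $1,\dots,\rho$,
$$h_0=\Big(1-\sum_\chi|\hat h(\chi)|\Big)+\sum_\chi|\hat h(\chi)|\,(1\pm\chi),$$
and the first term is positive. So $\gamma h_0$ is a sum of nonnegative $2\rho$-juntas, and $\mathbb E[D\gamma h_0]\ge0$ by (1). As $\mathbb E\gamma=1$, the average of $D(y[x])$ on the rectangle is at least $-\|D\|_\infty\|h_1\|_\infty\ge-2K^{-2\rho-4}$.

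The retained rectangles are disjoint, and $2K^{-2\rho-4}+2K^{-10\rho}\le K^{-2\rho}$. The claim follows. ∎

Suppose the matrix is a sum of $R$ nonnegative rank-one matrices. Each has entries at most $K$, so it equals $Ka(x)a'(y)$ for some $a,a'$ with values in $[0,1]$. By thresholding, $a(x)a'(y)$ is an average of indicators of rectangles. Since $y[x]$ is uniform when $(x,y)$ is, Claim 11 gives
$$-1\ge\mathbb E[Df]\ge-R\cdot K\cdot K^{-2\rho}.$$
Hence $R\ge K^{2\rho-1}\ge K^\rho$. ∎

**The instance.** Take $H$ and $\mathcal E$ from Lemmas 7 and 9, on disjoint sets $U$ and $U'$. Put $W=U\cup U'$, $K=m^4$ and $B=K^{24}$. The construction appears in Figure 1. Its first step follows the pattern of Lund and Yannakakis [15], using the standard inner-product example for set cover [23].

---

1. *Set system.* The elements are the triples $(e,\iota,\beta)$ with $e\in\mathcal E$, $\iota\in[B]^e$, $\beta\in\Sigma$ and $\langle\beta,s_e\rangle=1$. There are two kinds of sets.
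   - For $(v,i,a)\in U'\times[B]\times\Sigma$, the *label set* $(v,i,a)$ contains the elements with $v\in e$, $\iota_v=i$ and $\langle\beta,a\rangle=1$.
   - The *penalty set* $(e,\iota)$ contains all elements $(e,\iota,\beta)$.
2. *Gadget.* The graph $\Gamma$ has a root $o$, adjacent to every vertex of $U\times[B]\times\Sigma$. It also joins $(u,i,a)$ to $(v,j,a+s_{uv})$ for all $uv\in E(H)$ and all $i,j,a$. The *cloud* $(u,i)$ is $\{(u,i,a):a\in\Sigma\}$.
3. *Graph.* $G$ has one copy $\Gamma_P$ of $\Gamma$ for each set $P$. The copies share only the root.
4. *Groups.* For each element $\omega$ and each $(u,i)\in U\times[B]$, there is a group with requirement two. It consists of $o$ and the cloud $(u,i)$ of every $\Gamma_P$ with $\omega\in P$.

Figure 1: The Steiner multicut instance.

---

There are at most $KB^3$ sets and $KB^4$ groups, and $\Gamma$ has at most $KB^2$ edges. Thus $n$, $k$, $g$ and $|E|+1$ all lie between $m$ and $K^{123}$.

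**The costs.** Each $x\in[B]^W$ determines a cost vector $c^x$ through the following weights.

- A label set $(v,x_v,a)$ has weight 1, and a penalty set $(e,x|_e)$ has weight $m\ell$.
- In $\Gamma$, an edge from $o$ to a cloud $(u,x_u)$ has weight $1/q$. An edge between clouds $(u,x_u)$ and $(v,x_v)$ has weight 1.

All other weights are zero. The cost of an edge of $\Gamma_P$ is its weight in $\Gamma$ times the weight of $P$.

**Claim 12** *$\mathrm{OPT}(c^x)\ge m^2\ell/24$ for every $x$.*

**Proof:** First, every cover of the elements has weight at least $m\ell/12$. This is clear if it uses a penalty set $(e,x|_e)$. Otherwise, let $L_v$ consist of those $a$ for which it uses $(v,x_v,a)$. If $s_e\notin\mathrm{span}(\bigcup_{v\in e}L_v)$, then some $\beta$ is orthogonal to this span and has $\langle\beta,s_e\rangle=1$. The element $(e,x|_e,\beta)$ would be uncovered. So Lemma 9(a) applies and gives the bound.

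Now let $F$ be feasible. Let $S^P_u$ be the set of $a$ such that the vertex $(u,x_u,a)$ of $\Gamma_P$ is disconnected from $o$. By Lemma 7(a), the edges of $F$ in $\Gamma_P$ cost at least $\frac12\,\mathrm{weight}(P)\cdot\#\{u:S_u^P\ne\emptyset\}$.

For each $u$, the sets $P$ with $S^P_u\ne\emptyset$ form a cover, because every group with cloud $(u,x_u)$ is split. Summing over $u$ gives $c^x(F)\ge\frac12\cdot m\cdot m\ell/12$. ∎

For $\sigma\in\Sigma^W$, let $N_H(\sigma)$ and $N_{\mathcal E}(\sigma)$ count the violated equations in the two systems. Put
$$f_0(\sigma)=\big(m+m\ell\,N_{\mathcal E}(\sigma)\big)\big(m/q+2N_H(\sigma)\big).$$
This is a sum of 5-juntas, and $f_0\le K$.

**Claim 13** *For every $y\in\Sigma^{W\times[B]}$ there is a feasible $F_y$ with $c^x(F_y)=f_0(y[x])$ for all $x$.*

**Proof:** Select all label sets $(v,i,y_{v,i})$, and all penalty sets $(e,\iota)$ with $\sum_{v\in e}y_{v,\iota_v}\ne s_e$. These form a cover: if the sum equals $s_e$ and $\langle\beta,s_e\rangle=1$, then $\langle\beta,y_{v,\iota_v}\rangle=1$ for some $v\in e$. The cover has weight $m+m\ell N_{\mathcal E}(y[x])$.

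In each $\Gamma_P$ with $P$ selected, cut the edges leaving $\{(u,i,y_{u,i}):u\in U,\ i\in[B]\}$. This set meets every cloud, so all groups are split. The cut has weight $m/q+2N_H(y[x])$ in $\Gamma$. ∎

We can now finish the proof. Let $1\le p\le\log n$ be an integer, and let $Q$ be a linear relaxation of size at most $n^p$. Put $\rho=124p$ and $t=2\rho=O(\log m)$. Take the product of the $t$-local distributions from Lemmas 7(b) and 9(b). It never violates an equation of $\mathcal E$, so
$$\theta:=\tilde{\mathbb E}f_0+1=m\big(m/q+2\,\tilde{\mathbb E}N_H\big)+1=O(pm^2/\log m).$$

Suppose that $Q(c^x)\ge\theta$ for every $x$, and let $f=f_0-\theta$. By Claims 1 and 13, $f$ is nonnegative and the matrix $(f(y[x]))$ has nonnegative rank at most $n^p+|E|+1<K^{124p}$. Since $\tilde{\mathbb E}f=-1$, this contradicts Lemma 10.

Hence $Q(c^x)<\theta$ for some $x$. By Claim 12, the gap of $Q$ is at least $m^2\ell/(24\theta)=\Omega(\log^2m/p)$. This gives our main result.

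**Theorem 14** *There is an absolute constant $\varepsilon>0$ such that, for infinitely many $n$, some $n$-vertex graph with $g=n^{\Theta(1)}$ groups, $k=n^{\Theta(1)}$ terminals and all requirements two has the following property. For every integer $1\le p\le\log n$, each linear relaxation of size at most $n^p$, as defined in Section 1.1, has gap at least $\varepsilon\log k\cdot\log g/p$.*

Together with the rounding algorithm of [10], this shows that the best gap attainable on these instances by linear relaxations of polynomial size is $\Theta(\log k\cdot\log g)$. A gap of $O(\log n)$ requires size $n^{\Omega(\log n)}$. We do not claim that the dependence on $p$ is optimal.
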